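# Attainable Knowledge and Omniscience of Two Agents in the Grand Hotel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Tao axiomatized knowledge that rests on finitely many pieces of evidence (attainable knowledge) together with knowledge that rests on all of them (omniscience). Their guiding example is Hilbert's Grand Hotel. This paper shows that, on this example, completeness cannot be extended from one agent to two. Each agent can inspect infinitely many private rooms and infinitely many shared rooms, and the language has a modality for what the two can attain jointly. With attainable knowledge alone, validity in the hotel is $\Pi^1_1$-complete. The main theorem is that adding omniscience makes it $\Pi^2_1$-complete. In particular, there is a formula of this propositional modal language that is valid exactly when the continuum hypothesis fails.

## 1 Introduction

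Hilbert's name is attached both to a hotel with countably many rooms and to a list of problems. The first problem on the list, the continuum problem, asks in effect how many ways there are to occupy the hotel. Gödel and Cohen showed that the usual axioms of set theory do not answer it.

One would not expect this question to matter to a propositional logic of what a person inspecting the hotel can know. Such a logic has no means of naming a room or of quantifying over sets. For one inspector the expectation is correct, and a handful of axioms suffice. We show that for two inspectors with overlapping access the logic has no effective axiomatization and depends on the continuum hypothesis.

### 1.1 Attainable Knowledge and Omniscience

Naumov and Tao [12] model a piece of evidence as an equivalence relation on worlds. The formula $\mathsf A\varphi$ says that finitely many pieces establish $\varphi$. The formula $\mathsf O\varphi$ says that all pieces together do. They prove that the logic of all such evidence models is S4 for $\mathsf A$, S5 for $\mathsf O$, and the axiom $\mathsf A\varphi\to\mathsf O\varphi$. We call this system NT.

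They motivate NT by the Grand Hotel, where a piece of evidence tells whether one room is occupied. These pieces are independent: every combination of answers is possible. Their completeness proof, however, uses a forest of maximal consistent sets. We ask how far completeness survives in the hotel itself.

### 1.2 Grand Hotel Example

Divide the hotel into three infinite wings. Alice has keys to the west and central wings, and Bob has keys to the central and east wings. This gives modalities $\mathsf A_a,\mathsf O_a$ for Alice and $\mathsf A_b,\mathsf O_b$ for Bob. We write $\mathsf A_{ab}$ for what they can attain by pooling their keys.

For example, suppose that exactly two rooms are vacant, one in the west wing and one in the east wing. Let $\varphi$ say that there are at least two vacancies. Then $\mathsf A_{ab}\varphi$ is true, while $\mathsf O_a\varphi$ and $\mathsf O_b\varphi$ are false.

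With two agents, the hotel has laws of its own. One of them is
$$\mathsf O_a\mathsf A_{ab}\varphi\to\mathsf A_a\varphi. \tag{1}$$
If all of Alice's rooms tell her that some finite joint inspection would establish $\varphi$, then finitely many of her rooms establish it. This follows from compactness (Lemma 1).

Formula (1) fails in general evidence models. Take worlds $(m,n)$ with $m\in\mathbb N\cup\{\infty\}$ and $n\in\mathbb N$. Let Alice's $k$-th piece of evidence tell whether $m>k$, and let Bob's only piece reveal $n$. If $\varphi$ says that $m>n$, then (1) is false at $(\infty,0)$.

### 1.3 Results

One might hope to collect all laws such as (1) in a complete system. The following table shows how far this is from being possible.

| Modalities | Formulae valid in the hotel | Source |
|---|---|---|
| $\mathsf A_a,\mathsf O_a$ | the theorems of NT | Theorem 1 |
| $\mathsf O_a,\mathsf O_b$ | $\mathrm{S5}\times\mathrm{S5}$, which is decidable | known, see [6, 10] |
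| $\mathsf A_a,\mathsf A_b,\mathsf A_{ab}$ | a $\Pi^1_1$-complete set | Theorem 2 |
| $\mathsf O_a,\mathsf O_b,\mathsf A_{ab}$, or all five | a $\Pi^2_1$-complete set | Theorem 3 |

Theorem 1 is a routine consequence of known results, included for comparison. Theorem 2 excludes a recursive axiomatization even without omniscience. By Theorem 3, the full logic is not definable in second-order arithmetic. So an effective calculus with $\omega$-rules cannot capture it either, because the theorems of such a calculus form a $\Pi^1_1$ set.

Both lower bounds use the joint modality $\mathsf A_{ab}$ and the assumption that all three wings are infinite.

### 1.4 Related Semantics

Over arbitrary evidence models, the two-agent logic is recursively enumerable. To see this, translate it into first-order logic with sorts for worlds and for each agent's finite bodies of evidence.

Positive results are also known for close relatives. Baltag, Gattinger, and Gomes [2] axiomatize a logic of group evidence and prove it decidable. Like $\mathsf A_{ab}$, their modality for soft group evidence is the interior operator of a join of topologies. Baltag and van Benthem [1] give complete logics of exact and approximate information about variables that may be correlated. Van Benthem, Bezhanishvili, ten Cate, and Sarenac [3] axiomatize the horizontal, vertical, and product topologies of $\mathbb Q\times\mathbb Q$.

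On the negative side, many products of Kripke frames have undecidable or $\Pi^1_1$-hard logics [6, 7]. Thomason [14] reduced second-order logic to modal consequence over Kripke frames, and Shelah [13] proved that the monadic theory of the real line is undecidable, originally assuming the continuum hypothesis. In Thomason's result the frame varies with the input, and Shelah's language has set quantifiers. Here the structure is fixed and the language is propositional.

We borrow three ideas. Using a nearby world to mark individuals, in place of a third variable, comes from two-variable first-order modal logic; see Kontchakov, Kurucz, and Zakharyaschev [9]. The recurring tiling problem is Harel's [8]. Our use of Baire category is related to Fort's theorem on the continuity points of semicontinuous maps [5]. The new step is a finite set of modal axioms that forces a generic state of the central wing to encode a Cartesian power of a compact space, together with equality between coordinates.

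### 1.5 Outline

Section 2 gives the definitions. Section 3 treats one agent, and Section 4 treats the attainable knowledge of two. Section 5 states the main theorem and reduces it to a problem about compact first-order models. Section 6 encodes that problem by modal axioms, and Sections 7 and 8 prove the encoding correct. Section 9 lists open questions.

## 2 Syntax and Semantics

We fix a countably infinite set of propositional variables.

**Definition 1.** The language $\Phi$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf A_a\varphi\mid\mathsf A_b\varphi\mid\mathsf A_{ab}\varphi\mid\mathsf O_a\varphi\mid\mathsf O_b\varphi .$$

**Definition 2.** The rooms are the natural numbers. The west, central, and east wings consist of the rooms congruent to $0$, $1$, and $2$ modulo $3$, respectively. The set $E_a$ is the union of the first two wings, $E_b$ is the union of the last two, and $E_{ab}=\mathbb N$. A *world* is a function $\mathbb N\to\{0,1\}$. A *valuation* $\pi$ assigns an arbitrary set of worlds to each variable.

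We write $w\sim_F u$ if worlds $w$ and $u$ agree on all rooms in $F$.

**Definition 3.** Given a valuation $\pi$, the relation $\Vdash$ treats Boolean connectives classically, and

1. $w\Vdash p$ if $w\in\pi(p)$;
2. $w\Vdash\mathsf A_\gamma\varphi$ if, for some finite $F\subseteq E_\gamma$, every $u\sim_F w$ satisfies $\varphi$;
3. $w\Vdash\mathsf O_\gamma\varphi$ if every $u\sim_{E_\gamma}w$ satisfies $\varphi$.

A formula is *valid* if it is true at every world under every valuation. It is *satisfiable* if its negation is not valid.

We write a world as $(x,y,z)\in X\times Y\times Z$, where the coordinates are the states of the west, central, and east wings. Each of $X,Y,Z$ is the Cantor space $2^{\mathbb N}$. It is compact and metrizable, and it has countably many clopen subsets. The set $X\times\{y\}\times Z$ is the *slice* $y$.

The modality $\mathsf A_{ab}$ is the interior operator of the product topology. The modality $\mathsf O_a$ quantifies over $z$, and $\mathsf O_b$ quantifies over $x$. We therefore write
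$$\Box=\mathsf A_{ab},\qquad \forall z=\mathsf O_a,\qquad \forall x=\mathsf O_b,$$
with duals $\Diamond$, $\exists z$, and $\exists x$. These symbols are only names for propositional modalities.

**Lemma 1.** *The formulae $\mathsf A_a\varphi$, $\Box\forall z\,\varphi$, and $\forall z\,\Box\varphi$ have the same truth set. The same holds with $b$ and $x$ in place of $a$ and $z$.*

*Proof.* At $(x,y,z)$, each of the first two formulae says that $\varphi$ holds on $U\times Z$ for some neighbourhood $U$ of $(x,y)$. This implies the third formula.

Conversely, the third formula gives a cover of $\{(x,y)\}\times Z$ by open products on which $\varphi$ holds. Take a finite subcover and intersect the corresponding neighbourhoods of $(x,y)$. ⊠

In particular, if the truth set of $\varphi$ is closed, then $\exists z\,\varphi$ is equivalent to $\neg\mathsf A_a\neg\varphi$, and $\exists x\,\varphi$ is equivalent to $\neg\mathsf A_b\neg\varphi$.

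**Lemma 2.** *The formula $\mathsf A_a\mathsf A_b\varphi$ is true at $(x,y,z)$ iff $\varphi$ holds on $X\times Y'\times Z$ for some neighbourhood $Y'$ of $y$. The formula $\rho\wedge\mathsf A_a\mathsf A_b\varphi$ is satisfiable iff some valuation makes $\varphi$ true everywhere and $\rho$ true somewhere.*

*Proof.* The first claim holds because $\mathsf A_b\varphi$ implies $\varphi$ and does not depend on $x$. In the second claim, the direction from right to left is immediate.

Suppose that $\rho\wedge\mathsf A_a\mathsf A_b\varphi$ is true at a world. Choose $Y'$ as in the first claim, basic and clopen, and let $h:Y\to Y'$ be a homeomorphism. Pull the valuation back along $\mathrm{id}\times h\times\mathrm{id}$. The set $X\times Y'\times Z$ is open and is closed under changes of $x$ and $z$. Hence, by induction on formulae, this map preserves truth. ⊠

The following abbreviations let us restrict the sets that a variable can denote.

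**Definition 4.** A *letter* is a formula of one of the following forms. Different letters use different variables $p$.

| Kind of letter | Formula | Truth sets |
|---|---|---|
| open | $\Box p$ | open |
| closed | $\Diamond p$ | closed |
| $a$-letter | $\mathsf O_ap$ | independent of $z$ |
| $b$-letter | $\mathsf O_bp$ | independent of $x$ |
| open $a$-letter | $\mathsf A_ap$ | open and independent of $z$ |
| open $b$-letter | $\mathsf A_bp$ | open and independent of $x$ |
| closed central | $\neg\mathsf A_a\mathsf A_b\neg p$ | closed and dependent on $y$ only |

Under every valuation, the truth set of a letter is of the listed kind. Conversely, each set of that kind becomes the truth set of the letter when it is assigned to $p$. We may therefore specify a valuation by giving truth sets for the letters.

For $s\in2^{\mathbb N}$, let $|s|$ be the position of the first $1$ in $s$, or $\infty$ if there is none. This is a continuous map onto the convergent sequence $\mathbb N\cup\{\infty\}$. We also fix a function $e:\mathbb N\cup\{\infty\}\to\mathbb N$ that takes every value infinitely often.

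## 3 One Agent

**Theorem 1.** *A formula whose only modalities are $\mathsf A_a$ and $\mathsf O_a$ is valid iff, with the subscripts removed, it is a theorem of NT.*

We use the following form of the McKinsey–Tarski theorem [11, 4]. Every finite rooted preorder, with its upward closed sets as open sets, is the image of the Cantor space under a continuous open map.

*Proof.* The hotel with evidence set $E_a$ is an evidence model, so soundness follows from [12].

Suppose that $\varphi$ is not a theorem. By [12], it fails at a world $w_0$ of an evidence model with some evidence set $E$. Let $t(w)$ be the set of subformulae of $\varphi$ true at $w$, and let $c(w)=\{t(u)\mid u\sim_E w\}$. All members of $c(w)$ contain the same formulae of the forms $\mathsf A\psi$ and $\mathsf O\psi$.

Put $c\le c'$ if every formula $\mathsf A\psi$ in the members of $c$ also belongs to the members of $c'$. Let $C$ be the finite rooted preorder of all $c(w)\ge c(w_0)$. For $t\in c\in C$ and modal subformulae of $\varphi$, we have:

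1. $\mathsf O\psi\in t$ iff $\psi$ belongs to every member of $c$;
2. $\mathsf A\psi\in t$ iff $\psi$ belongs to every member of every $c'\ge c$.

Only the right-to-left direction of item 2 needs an argument. Suppose that $c=c(w)$ and $w\nVdash\mathsf A\psi$. Let a finite $F\subseteq E$ witness all the formulae $\mathsf A\chi\in t(w)$. Some $u\sim_Fw$ refutes $\psi$. The set $F$ witnesses the same formulae at $u$, so $c(u)\ge c$.

Take a continuous open surjection $f:X\times Y\to C$ and surjections $g_c:Z\to c$ for $c\in C$. Label the world $(x,y,z)$ by $g_{f(x,y)}(z)$, and make each variable true where it occurs in the label. By induction, using items 1 and 2, each subformula is true exactly where it occurs in the label. Some world has label $t(w_0)$, and $\varphi$ fails there. ⊠

## 4 Attainable Knowledge of Two Agents

All completeness claims for complexity classes refer to computable many-one reductions.

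**Theorem 2.** *The set of valid formulae whose only modalities are $\mathsf A_a$, $\mathsf A_b$, and $\mathsf A_{ab}$ is $\Pi^1_1$-complete.*

Let $\mathcal T$ be a finite set of tiles, each with a left, right, up, and down colour, and let $t_0\in\mathcal T$. A *recurring tiling* is a map $\tau:\mathbb N^2\to\mathcal T$ such that
$$\mathrm{right}\,\tau(m,n)=\mathrm{left}\,\tau(m+1,n),\qquad \mathrm{up}\,\tau(m,n)=\mathrm{down}\,\tau(m,n+1)$$
for all $m,n$, and $\tau(m,0)=t_0$ for infinitely many $m$. Harel [8] proved that the existence of a recurring tiling is a $\Sigma^1_1$-complete problem.

Informally, states of the west wing represent columns, and states of the east wing represent rows. The tiling lies in one slice, and each nearby slice checks a part of it. Compactness prevents an infinite wait for the tile $t_0$.

We use the following letters, where $t$ ranges over tiles and $c$ over colours:

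- a closed central letter $\mathit{Root}$;
- open $a$-letters $\mathit{Col},\mathit{Hit},U,U',V_c$;
- open $b$-letters $\mathit{Row},\mathit{First},D,D',I,J,H_c$;
- open letters $T_t$ and closed letters $S,S',L,B$.

Let $\Theta$ be the conjunction of the formulae below, where $t\ne t'$ and $c\ne c'$.

**(T1)** $\neg(T_t\wedge T_{t'})$; $\ \neg(H_c\wedge H_{c'})$; $\ \neg(V_c\wedge V_{c'})$; $\ \mathit{Col}\wedge\mathit{Row}\to\bigvee_tT_t$.

**(T2)** $\mathit{Col}\to\exists z\,S$; $\ \mathit{Col}\wedge S\to\mathit{Row}\wedge\Box S$.

**(T3)** $\mathit{Row}\to\exists x\,S'$; $\ \mathit{Row}\wedge S'\to\mathit{Col}\wedge\Box S'$.

**(T4)** $\mathit{Root}\wedge\mathit{Col}\to\Diamond U$; $\ U\wedge S\to D$; $\ D\wedge S'\to U'$; $\ U'\wedge S\to D'$.

**(T5)** $T_t\wedge U\to H_{\mathrm{right}\,t}$; $\ T_t\wedge U'\to H_{\mathrm{left}\,t}$; $\ T_t\wedge D\to V_{\mathrm{up}\,t}$; $\ T_t\wedge D'\to V_{\mathrm{down}\,t}$.

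**(T6)** $S'\to L$; $\ \mathit{Col}\wedge L\to\Box L\wedge\neg S$; $\ U\wedge L\to I$; $\ U'\wedge I\to L$.

**(T7)** $S\to B$; $\ \mathit{Row}\wedge B\to\mathit{Col}\wedge\Box B$; $\ U\wedge B\to J$; $\ U'\wedge J\to B\vee\mathit{Hit}$; $\ \mathit{Hit}\wedge\mathit{First}\to T_{t_0}$.

Put $\rho=\mathit{Root}\wedge\mathit{Col}\wedge S\wedge\mathit{First}$. Since $S$ and $S'$ are closed, the remark after Lemma 1 lets us write $\exists z\,S$ and $\exists x\,S'$ without omniscience.

**Lemma 3.** *If there is a recurring tiling, then $\rho\wedge\mathsf A_a\mathsf A_b\Theta$ is satisfiable.*

*Proof.* Let $\tau$ be a recurring tiling. For $j\in\mathbb N$, let $j^+$ be the least $i>j$ with $\tau(i,0)=t_0$. At a world $(x,y,z)$, write $i=|x|$, $j=|z|$, and $m=e(|y|)$. We use the convention $\infty+1=\infty$.

Interpret the letters by the following table. A condition mentioning $\tau$ or $j^+$ is false if one of their arguments is infinite. The letters in the right half are false whenever $|y|=\infty$.

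| Letter | Condition | Letter | Condition |
|---|---|---|---|
| $\mathit{Root}$ | $y$ is the zero sequence | $U$ | $i=m$ |
| $\mathit{Col}$ | $i<\infty$ | $U'$ | $i=m+1$ |
| $\mathit{Row}$ | $j<\infty$ | $D$ | $j=m$ |
| $\mathit{First}$ | $j=0$ | $D'$ | $j=m+1$ |
| $\mathit{Hit}$ | $\tau(i,0)=t_0$ | $H_c$ | $\mathrm{right}\,\tau(m,j)=c$ |
| $T_t$ | $\tau(i,j)=t$ | $V_c$ | $\mathrm{up}\,\tau(i,m)=c$ |
| $S$ | $i=j$ | $I$ | $j<m$ |
| $S'$ | $i=j+1$ | $J$ | $j\le m<j^+$ |
| $L$ | $i\ge j+1$ | | |
| $B$ | $j\le i<j^+$, or $i=j=\infty$ | | |

These sets are of the required kinds. In particular, $B$ is closed because it implies $i\ge j$ and allows only finitely many $i$ for each finite $j$.

The first formula of (T4) holds because $e$ takes every value infinitely often. The formula $U'\wedge J\to B\vee\mathit{Hit}$ holds because $m<j^+$ implies $m+1<j^+$ or $m+1=j^+$. Each occurrence of $\Box S$, $\Box S'$, $\Box L$, or $\Box B$ is required only where $i$ and $j$ are finite, and hence locally constant. The remaining conditions can be read off the table.

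Thus $\Theta$ is true everywhere. The formula $\rho$ is true when $i=j=0$ and $y$ is the zero sequence. ⊠

**Lemma 4.** *If $\rho\wedge\mathsf A_a\mathsf A_b\Theta$ is satisfiable, then there is a recurring tiling.*

*Proof.* By Lemma 2, assume that $\Theta$ is true everywhere and $(x_0,y_0,z_0)\Vdash\rho$. We write $S(x,y,z)$ for $(x,y,z)\Vdash S$, and similarly for other formulae. We omit coordinates on which a letter does not depend.

By (T2) and (T3), there are sequences $x_0,x_1,\dots$ and $z_0,z_1,\dots$ such that, for every $m$,
$$\mathit{Col}(x_m,y_0),\quad \mathit{Row}(y_0,z_m),\quad \Box S(x_m,y_0,z_m),\quad \Box S'(x_{m+1},y_0,z_m).\tag{2}$$
By (T1), there is a unique tile $\tau(m,n)$ whose letter is true at $(x_m,y_0,z_n)$.

Fix $m$ and $n$. By (T4), there is a sequence $(x^r,y^r)$ converging to $(x_m,y_0)$ with $U(x^r,y^r)$ for all $r$. By (2) and the rest of (T4), for all large $r$,
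$$U(x^r,y^r),\quad D(y^r,z_m),\quad U'(x_{m+1},y^r),\quad D'(y^r,z_{m+1}).\tag{3}$$
We draw three conclusions, taking $r$ large in each.

*(a) The colours match.* The tile letters are open. So $T_{\tau(m,n)}(x^r,y^r,z_n)$ and $T_{\tau(m+1,n)}(x_{m+1},y^r,z_n)$ hold. By (3) and (T5), both $H_{\mathrm{right}\,\tau(m,n)}$ and $H_{\mathrm{left}\,\tau(m+1,n)}$ hold at $(y^r,z_n)$. These colours are equal by (T1). The same argument at $(x_n,y^r,z_m)$ and $(x_n,y^r,z_{m+1})$ gives $\mathrm{up}\,\tau(n,m)=\mathrm{down}\,\tau(n,m+1)$.

*(b) If $L(x_m,y_0,z_n)$, then $L(x_{m+1},y_0,z_n)$.* By (T6), we have $\Box L(x_m,y_0,z_n)$, so $L(x^r,y^r,z_n)$. By (3) and (T6), we obtain $I(y^r,z_n)$ and then $L(x_{m+1},y^r,z_n)$. The conclusion follows because $L$ is closed.

*(c) If $B(x_m,y_0,z_n)$ and $\tau(m+1,0)\ne t_0$, then $B(x_{m+1},y_0,z_n)$.* Arguing as in (b), with (T7), we find that $B\vee\mathit{Hit}$ holds at $(x_{m+1},y^r,z_n)$. By openness, $\mathit{First}\wedge T_{\tau(m+1,0)}$ holds at $(x_{m+1},y^r,z_0)$. So $\mathit{Hit}(x_{m+1},y^r)$ is false by (T7) and (T1). The conclusion follows because $B$ is closed.

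It remains to prove recurrence. Suppose that $\tau(m,0)\ne t_0$ for all $m>n$. Let $(x^*,z^*)$ be the limit of a convergent subsequence of $(x_m,z_m)$. We now work in the slice $y_0$ and omit that coordinate.

By $S\to B$ and (c), we have $B(x_m,z_n)$ for all $m\ge n$. Hence $B(x^*,z_n)$, and (T7) gives $\mathit{Col}(x^*)$. By $S'\to L$ and (b), we have $L(x_m,z_j)$ whenever $m>j$. Taking limits first in $m$ and then in $j$ gives $L(x^*,z^*)$. Finally, $S(x^*,z^*)$ holds because $S$ is closed. These three facts contradict (T6). ⊠

**Lemma 5.** *Satisfiability of formulae without omniscience is $\Sigma^1_1$.*

*Proof.* A *$\gamma$-box* is a set of worlds obtained by prescribing the states of finitely many rooms in $E_\gamma$. A certificate for $\varphi$ consists of the following data:

- for each subformula $\chi=\mathsf A_\gamma\psi$, a list of $\gamma$-boxes, whose union we call $U_\chi$;
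- distinct worlds $w_0,w_1,\dots$ and truth assignments $s_0,s_1,\dots$ to the variables of $\varphi$.

At a pair $(w,s)$, evaluate variables by $s$, evaluate each modal subformula $\chi$ by whether $w\in U_\chi$, and evaluate Boolean connectives classically. Call $s$ *admissible at $w$* if $\mathsf A_\gamma\psi\to\psi$ evaluates to true for every modal subformula $\mathsf A_\gamma\psi$. The certificate must meet three conditions:

1. every world has an admissible assignment;
2. each $s_n$ is admissible at $w_n$, and $\varphi$ evaluates to true at $(w_0,s_0)$;
3. every $\gamma$-box not listed for $\mathsf A_\gamma\psi$ contains some $w_n$ such that $\psi$ evaluates to false at $(w_n,s_n)$.

A valuation satisfying $\varphi$ at $w_0$ yields a certificate. List the boxes on which $\psi$ holds throughout, and choose a counterexample in each of the countably many other boxes.

Conversely, given a certificate, use $s_n$ at $w_n$ and any admissible assignment elsewhere. By induction, truth agrees with evaluation. Indeed, if $w\in U_{\mathsf A_\gamma\psi}$, then $w$ lies in a listed box, on which $\psi$ holds by admissibility. Otherwise, every $\gamma$-box containing $w$ is unlisted and contains a counterexample.

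A certificate can be coded by a set of natural numbers, and conditions 2 and 3 are arithmetical in the code. Condition 1 says that a certain Boolean combination of the sets $U_\chi$ is empty. It thus amounts to finitely many inclusions of a finite intersection of these sets in a finite union of them. By compactness, such an inclusion holds iff every intersection of listed boxes, one for each set on the left, is covered by finitely many listed boxes from the right. This is also arithmetical, uniformly in $\varphi$. ⊠

Lemmas 3, 4, and 5 together prove Theorem 2.

## 5 Compact Models

A *$\Sigma^2_1$ formula* has the form $\exists\mathcal P\,\eta$. Here $\eta$ is a formula of second-order arithmetic with an extra unary predicate $\mathcal P$ on sets, and $\mathcal P$ ranges over all families of subsets of $\mathbb N$. A set of natural numbers is $\Pi^2_1$ if such a formula defines its complement in the standard model.

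**Theorem 3.** *The set of valid formulae of $\Phi$ is $\Pi^2_1$-complete. So is the set of valid formulae whose only modalities are $\mathsf A_{ab}$, $\mathsf O_a$, and $\mathsf O_b$.*

By Lemma 1, the two claims are equivalent. For the upper bound, a formula is satisfiable iff there is a set of pairs (subformula, world) that obeys the clauses of Definition 3 and makes the formula true somewhere. This is a $\Sigma^2_1$ condition, uniformly in the formula.

The proof of the lower bound ends in Section 8. It passes through the following kind of first-order structure.

**Definition 5.** A *marked sentence* is a first-order sentence with equality, in a finite relational signature with positive arities, in which some symbols are marked as *closed*. A *compact model* of it is a model whose domain $K$ is a nonempty compact metrizable space and in which each closed $n$-ary symbol denotes a closed subset of $K^n$. The other symbols may denote arbitrary relations. A *Cantor model* is a compact model with $K=2^{\mathbb N}$.

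**Lemma 6.** *From a $\Sigma^2_1$ sentence $\sigma$ one can compute a marked sentence $\theta$ such that*

1. *if $\sigma$ is true, then $\theta$ has a Cantor model;*
2. *if $\theta$ has a compact model, then $\sigma$ is true.*

*Proof.* Take closed binary symbols $\le$, $\mathit{In}$, and $\mathit{Out}$. Let $\theta_0$ express the following.

(i) The relation $\le$ linearly orders its field, with a least element and a different greatest element. The elements of the field other than the greatest are called *numbers*.

(ii) Every number has an immediate successor, which is a number. Every number other than the least has an immediate predecessor.

(iii) For each number $n$ and each element $v$, exactly one of $\mathit{In}(n,v)$ and $\mathit{Out}(n,v)$ holds. We say that $v$ *codes* the set of numbers $n$ with $\mathit{In}(n,v)$.

(iv) For each number $n$ and each element $v$, some element codes the set that differs from the one coded by $v$ exactly at $n$.

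The sentence $\theta_0$ has a Cantor model. Order the points $0^n10^\omega$ by $n$, and place $0^\omega$ on top. Put $\mathit{In}(0^n10^\omega,v)$ if $v(n)=1$, and $\mathit{Out}(0^n10^\omega,v)$ if $v(n)=0$. Add all pairs $(0^\omega,v)$ to both relations, which makes them closed.

Now consider any compact model of $\theta_0$. Let $n_0<n_1<\cdots$ be the least number and its iterated successors, and let $c$ be the limit of a convergent subsequence. Since $\le$ is closed, $c$ is an upper bound of the $n_i$ and lies below every upper bound. Thus $c$ is their supremum. It is not the least element and has no immediate predecessor, so by (ii) it is the greatest element. Hence every number lies below some $n_i$, and the numbers are exactly $n_0,n_1,\dots$

For $S\subseteq\mathbb N$, consider the closed sets $\{v\mid\mathit{In}(n_i,v)\}$ for $i\in S$ and $\{v\mid\mathit{Out}(n_i,v)\}$ for $i\notin S$. By (iii) and (iv), they have the finite intersection property. By compactness they have a common element. So every set of numbers is coded.

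Write $\sigma=\exists\mathcal P\,\eta$. Add unmarked symbols for the graphs of addition and multiplication, and an unmarked unary symbol $P$. Let $\theta$ be the conjunction of

- the sentence $\theta_0$;
- the recursive definitions of addition and multiplication as functions on numbers;
- the statement that $P(v)$ depends only on the set coded by $v$;
- the sentence $\eta$, with sets replaced by their codes and $\mathcal P$ by $P$.

In every compact model of the first three conjuncts, the numbers and coded sets form the standard model of second-order arithmetic. Moreover, any family $\mathcal P$ can be represented by $P$. Both claims follow. ⊠

## 6 Axioms

Fix a marked sentence $\theta$. Choose $k\ge1$ so that its variables are among $v_1,\dots,v_k$ and all its arities are at most $k$. From now on, the indices $h,i,j$ range over $1,\dots,k$.

Informally, we want a slice in which both $x$ and $z$ represent $k$-tuples from a compact space. A letter $Q_{ij}$ should say that the $i$-th entry of $x$ equals the $j$-th entry of $z$. The difficulty is to make these letters behave like equality when a slice offers only two variables.

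We approximate equality from both sides. Certain worlds name clopen subsets of $X$ and $Z$, and nearby slices compare the named sets with the relations $Q_{ij}$. One comparison requires the relations to respect the named sets. The other requires them to contain the named rectangles. The comparisons take place in different slices, but a generic slice inherits what we need from both.

Take an open letter $\mathit{Name}$, closed letters $Q_{ij}$, $a$-letters $\alpha_i$, $b$-letters $\beta_j$, and further variables $\mu_i,\nu_j$. Define
$$\begin{aligned}
\mathit{Test}(\chi)&=\Diamond\Big(\bigwedge_i\forall x(\mu_i\leftrightarrow\alpha_i)\wedge\bigwedge_j\forall z(\nu_j\leftrightarrow\beta_j)\wedge\forall x\forall z\,\chi\Big),\\
\mathit{fine}&=\bigwedge_{i,j}\big(Q_{ij}\to(\alpha_i\leftrightarrow\beta_j)\big)\wedge\exists x\exists z(\alpha_1\wedge\beta_1\wedge\neg Q_{11}),\\
\mathit{coarse}&=\bigwedge_{i,j}(\alpha_i\wedge\beta_j\to Q_{ij})\wedge\bigwedge_j\exists z\Big(\beta_j\wedge\bigwedge_{h\ne j}Q_{hh}\Big),\\
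\mathit{cover}&=\bigwedge_i\forall x\exists z\Big(\mu_i\wedge\exists x\big(\mathit{Name}\wedge\mathit{Test}(\mathit{coarse})\big)\Big).
\end{aligned}$$
The truth value of $\mathit{cover}$ depends on $y$ only.

Next, we translate first-order formulae. For each relation symbol $R$, let $\widehat R$ be a new closed letter if $R$ is marked, and a new variable otherwise. For a partial function $s$ from $\{1,\dots,k\}$ to itself, put
$$\langle s\rangle\chi=\exists z\Big(\bigwedge_{j\in\operatorname{dom}s}Q_{s(j)j}\wedge\exists x\Big(\bigwedge_hQ_{hh}\wedge\chi\Big)\Big).$$

**Definition 6.** The translation $\psi\mapsto\psi^*$ commutes with Boolean connectives, and

1. $(v_i=v_j)^*=\exists z(Q_{i1}\wedge Q_{j1})$;
2. $R(v_{s(1)},\dots,v_{s(n)})^*=\langle s\rangle\exists z\,\widehat R$, where $\operatorname{dom}s=\{1,\dots,n\}$;
3. $(\exists v_j\,\psi)^*=\langle s\rangle\psi^*$, where $s$ is the identity on the indices other than $j$.

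Every translated formula is independent of $z$.

**Definition 7.** The formula $\Gamma_\theta$ is the conjunction of the following axioms.

1. Stability: $\mathit{Name}\to\bigwedge_i\forall x(\Box\mu_i\vee\Box\neg\mu_i)\wedge\bigwedge_j\forall z(\Box\nu_j\vee\Box\neg\nu_j)$.
2. Refinement: $\mathit{Name}\to\mathit{Test}(\mathit{fine})$.
3. Density: $\Diamond\,\mathit{cover}$.
4. Totality: $\exists x\bigwedge_hQ_{hh}$.
5. Translation: $\mathit{cover}\vee\theta^*$.

Given a valuation, write $Q_{ij}^y=\{(x,z)\mid(x,y,z)\Vdash Q_{ij}\}$.

**Lemma 7.** *Fix a valuation and $y\in Y$. Suppose that $f=(f_1,\dots,f_k):X\to K^k$ and $g=(g_1,\dots,g_k):Z\to K^k$ are surjections such that*
$$(x,z)\in Q^y_{ij}\iff f_i(x)=g_j(z).\tag{4}$$
*Interpret each $n$-ary symbol $R$ on $K$ by*
$$R^K=\{(f_1(x),\dots,f_n(x))\mid(x,y,z)\Vdash\widehat R\text{ for some }z\}.\tag{5}$$
*Then $(x,y,z)\Vdash\psi^*$ iff $\psi$ is true in $K$ under the assignment $f(x)$.*

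*Proof.* Let $\chi$ be independent of $z$. By (4) and the surjectivity of $g$, the formula $\langle s\rangle\chi$ holds at $(x,y,z)$ iff there is $x'$ such that
$$(x',y,z)\Vdash\chi\quad\text{and}\quad f_j(x')=f_{s(j)}(x)\text{ for all }j\in\operatorname{dom}s.$$

Now use induction on $\psi$. This observation and (5) give the case of a relation symbol. The observation and the surjectivity of $f$ give the case of a quantifier. The case of equality follows from (4) and the surjectivity of $g_1$. The Boolean cases are immediate. ⊠

## 7 Intended Valuation

In the valuation constructed here, the central wing selects a precision. On a dense set of slices, the letters $Q_{ij}$ compare only finitely many digits. On all other slices they express equality.

**Lemma 8.** *If $\theta$ has a Cantor model, then some valuation makes $\Gamma_\theta$ true everywhere.*

*Proof.* Let $K=2^{\mathbb N}$ carry the model. Choose homeomorphisms $f:X\to K^k$ and $g:Z\to K^k$. Enumerate the finite binary words as $u_0,u_1,\dots$, and let $[u]\subseteq K$ be the set of extensions of $u$.

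For $s\in2^{\mathbb N}$, let $\mathrm{end}(s)$ be the least $n$ such that $s$ is zero from position $n$ onward, or $\infty$ if there is no such $n$. Identify $Y$ with $2^{\mathbb N}\times2^{\mathbb N}$. For $y=(y',y'')$, put
$$\lambda(y)=\mathrm{end}(y'),\qquad u(y)=u_{e(\mathrm{end}(y''))}.$$
Each set $\{y\mid\lambda(y)\le n\}$ is closed. The sets where $\lambda$ is finite and where it is infinite are both dense. By the choice of $e$, any value of $u(y)$ can be obtained by an arbitrarily small change of $y''$, which leaves $\lambda(y)$ unchanged.

At $(x,y,z)$, make

- $\mathit{Name}$ true iff $|x|=|z|<\infty$;
- $\mu_i$ true iff $|z|<\infty$ and $f_i(x)\in[u_{|z|}]$;
- $\nu_j$ true iff $|x|<\infty$ and $g_j(z)\in[u_{|x|}]$;
- $\alpha_i$ true iff $f_i(x)\in[u(y)]$;
- $\beta_j$ true iff $g_j(z)\in[u(y)]$;
- $Q_{ij}$ true iff $f_i(x)$ and $g_j(z)$ agree at all positions below $\lambda(y)$;
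- $\widehat R$ true iff $(f_1(x),\dots,f_n(x))\in R^K$.

These sets are of the required kinds. In particular, $Q_{ij}$ is closed, because both $\lambda(y)>n$ and disagreement at position $n$ are open conditions.

Stability holds because $|x|$ and $|z|$ are locally constant where they are finite. Totality holds because $f$ is onto.

For the other axioms, consider a world $(s,y,t)$ with $|s|=|t|=n<\infty$, and any $\tilde y$ with $u(\tilde y)=u_n$. The first two conjuncts inside $\mathit{Test}$ hold at $(s,\tilde y,t)$. In addition:

(a) If $\lambda(\tilde y)=\infty$, then $\mathit{fine}$ holds throughout the slice $\tilde y$. Indeed, the letters $Q_{ij}$ express equality there, and $[u_n]$ has more than one point.

(b) If $\lambda(\tilde y)$ is the length of $u_n$, then $\mathit{coarse}$ holds throughout the slice $\tilde y$. Indeed, any two points of $[u_n]$ agree below $\lambda(\tilde y)$, and $g$ is onto $K^k$.

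Points $\tilde y$ as in (a) are dense, so Refinement holds.

Suppose that $\lambda(y)<\infty$. Given $x$ and $i$, let $u_n$ be the prefix of $f_i(x)$ of length $\lambda(y)$, and take $s,t$ with $|s|=|t|=n$. Then $(x,y,t)\Vdash\mu_i$. There are points $\tilde y$ as in (b) arbitrarily close to $y$, so $(s,y,t)\Vdash\mathit{Name}\wedge\mathit{Test}(\mathit{coarse})$. Thus $\mathit{cover}$ holds on the slice $y$. Such slices are dense, so Density holds.

Finally, if $\lambda(y)=\infty$, then (4) and (5) hold for the given model. By Lemma 7, $\theta^*$ is true on the slice $y$. Hence Translation holds on every slice. ⊠

## 8 Generic Slice

We now prove the converse. Throughout this section, fix an arbitrary valuation under which $\Gamma_\theta$ is true everywhere. We will extract a compact model of $\theta$ from one slice.

**Definition 8.** A *probe* is a tuple $d=(M^d_1,\dots,M^d_k,N^d_1,\dots,N^d_k)$ of clopen sets $M_i^d\subseteq X$ and $N_j^d\subseteq Z$. For a world $w=(s,y,t)$, let $d(w)$ be the tuple of sets
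$$M_i=\{x\mid(x,y,t)\Vdash\mu_i\},\qquad N_j=\{z\mid(s,y,z)\Vdash\nu_j\}.$$

There are only countably many probes.

**Lemma 9.** *If $w\Vdash\mathit{Name}$, then $d(w)$ is a probe. Moreover, all worlds $w'$ in some neighbourhood of $w$ satisfy $\mathit{Name}$ and have $d(w')=d(w)$.*

*Proof.* Let $w=(s,y,t)$. By Stability, each point $(x,y,t)$ has an open product neighbourhood on which $\mu_i$ has a constant truth value. Hence $M_i$ is clopen.

Finitely many of these neighbourhoods cover $X\times\{(y,t)\}$. Intersecting their projections to $Y\times Z$ gives a neighbourhood of $(y,t)$ on which $M_i$ does not change. The argument for $N_j$ is symmetric, and $\mathit{Name}$ is open. ⊠

Next, we describe what the two tests say about a fixed probe.

**Definition 9.** For a probe $d$, let $\mathrm{Fine}(d)$ be the set of all $y$ such that

- (F1) for all $i,j$ and all $(x,z)\in Q^y_{ij}$, we have $x\in M_i^d$ iff $z\in N_j^d$;
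- (F2) $M_1^d\times N_1^d\not\subseteq Q^y_{11}$.

Let $\mathrm{Coarse}(d)$ be the set of all $y$ such that

- (C1) $M_i^d\times N_j^d\subseteq Q^y_{ij}$ for all $i,j$;
- (C2) for all $x$ and $j$, there is $z\in N_j^d$ such that $(x,z)\in Q^y_{hh}$ for every $h\ne j$.

**Lemma 10.** *The set $\mathrm{Fine}(d)$ is open, the set $\mathrm{Coarse}(d)$ is closed, and the two are disjoint.*

*Proof.* The triples $(x,y,z)$ that violate (F1) form a compact set, whose projection to $Y$ is closed. A pair witnessing (F2) at $y$ also witnesses it near $y$, because $Q_{11}$ is closed. So $\mathrm{Fine}(d)$ is open.

Suppose that points $y_r\in\mathrm{Coarse}(d)$ converge to $y$. Condition (C1) holds at $y$ because each $Q_{ij}$ is closed. For (C2), fix $x$ and $j$ and choose a witness $z_r$ at each $y_r$. Any limit of a subsequence of the $z_r$ in the compact set $N_j^d$ is a witness at $y$.

Disjointness follows from (F2) and (C1). ⊠

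**Lemma 11.** *Suppose that $w=(s,y,t)$ satisfies $\mathit{Name}$, and let $d=d(w)$. Then $y$ lies in the closure of $\mathrm{Fine}(d)$. If $w$ also satisfies $\mathit{Test}(\mathit{coarse})$, then $y\in\mathrm{Coarse}(d)$.*

*Proof.* Suppose that $w\Vdash\mathit{Test}(\chi)$. By Lemma 9, arbitrarily close to $w$ there are worlds $w'=(s',y',t')$ that have $d(w')=d$ and satisfy the conjunction inside $\mathit{Test}(\chi)$.

The letter $\alpha_i$ is independent of $z$. So, throughout the slice $y'$, it holds exactly when $x\in M_i^d$. Likewise, $\beta_j$ holds there exactly when $z\in N_j^d$. The formula $\chi$ holds on the whole slice.

For $\chi=\mathit{fine}$, this says that $y'\in\mathrm{Fine}(d)$, so Refinement gives the first claim. For $\chi=\mathit{coarse}$, it says that $y'\in\mathrm{Coarse}(d)$, so Lemma 10 gives the second. ⊠

Let $\Delta(y)$ be the set of probes $d(w)$, where $w$ ranges over the worlds in the slice $y$ that satisfy $\mathit{Name}$. Call a set $\Delta'$ of probes a *cover at $y$* if

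- $y\in\mathrm{Coarse}(d)$ for every $d\in\Delta'$, and
- $X=\bigcup_{d\in\Delta'}M^d_i$ for every $i$.

The next lemma is the only place where we use the Baire category theorem.

**Lemma 12.** *There is $y^*\in Y$ such that*

1. *$y^*\in\mathrm{Fine}(d)$ for every $d\in\Delta(y^*)$;*
2. *there are points $y_r$ converging to $y^*$ and sets $\Delta_r\subseteq\Delta(y^*)$ such that $\Delta_r$ is a cover at $y_r$;*
3. *$\theta^*$ is true on the slice $y^*$.*

*Proof.* Let $D$ be the set of all $y$ on whose slice $\mathit{cover}$ holds. By Density, $D$ is dense in $Y$.

Take $y\in D$. For every $x$ and $i$, the formula $\mathit{cover}$ supplies $s$ and $t$ with
$$(x,y,t)\Vdash\mu_i\quad\text{and}\quad(s,y,t)\Vdash\mathit{Name}\wedge\mathit{Test}(\mathit{coarse}).$$
The probe $d=d(s,y,t)$ belongs to $\Delta(y)$ and satisfies $x\in M_i^d$. By Lemma 11, $y\in\mathrm{Coarse}(d)$. Since $X$ is compact, there is therefore a *finite* cover $\Delta_y\subseteq\Delta(y)$ at $y$.

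By Lemma 9, $y$ has an open neighbourhood $V_y$ such that $\Delta_y\subseteq\Delta(y')$ for all $y'\in V_y$. Fix a compatible metric on $Y$. For $r\ge1$, put
$$G_r=\bigcup_{y\in D}\{y'\in V_y\mid\operatorname{dist}(y,y')<1/r\}.$$
This set is open and contains $D$, so it is dense.

The boundary of each open set $\mathrm{Fine}(d)$ is nowhere dense, and there are countably many probes. By the Baire category theorem, some point $y^*$ belongs to every $G_r$ and to none of these boundaries.

Item 1 now follows from Lemma 11. For item 2, let $y_r\in D$ witness that $y^*\in G_r$, and put $\Delta_r=\Delta_{y_r}$.

By item 1 and Lemma 10, no probe $d\in\Delta(y^*)$ has $y^*\in\mathrm{Coarse}(d)$. Hence $\Delta(y^*)$ contains no cover at $y^*$, and so $y^*\notin D$. Translation gives item 3. ⊠

Fix such $y^*$, $y_r$, and $\Delta_r$, and put $\Delta=\Delta(y^*)$. Since $\Delta$ is countable, the space $2^\Delta$ of its subsets is compact and metrizable. Define
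$$f_i(x)=\{d\in\Delta\mid x\in M_i^d\},\qquad g_j(z)=\{d\in\Delta\mid z\in N_j^d\},\qquad K=\bigcup_if_i[X].$$
The maps $f_i$ and $g_j$ are continuous because probes consist of clopen sets. So $K$ is a nonempty compact metrizable space.

**Lemma 13.** *$(x,z)\in Q_{ij}^{y^*}$ iff $f_i(x)=g_j(z)$.*

*Proof.* $(\Rightarrow)$ This follows from Lemma 12(1) and (F1).

$(\Leftarrow)$ For each $r$, choose $d\in\Delta_r$ with $x\in M_i^d$. Since $d\in\Delta$ and $f_i(x)=g_j(z)$, we have $z\in N_j^d$. Then $(x,z)\in Q_{ij}^{y_r}$ by (C1). The conclusion follows because $Q_{ij}$ is closed and $y_r\to y^*$. ⊠

**Lemma 14.** *The maps $f=(f_1,\dots,f_k)$ and $g=(g_1,\dots,g_k)$ both have image $K^k$.*

*Proof.* By Totality and Lemma 13, $g[Z]\subseteq f[X]\subseteq K^k$. We claim that replacing one entry of a tuple in $f[X]$ by any element of $K$ produces a tuple in $g[Z]$. Applying the claim to each of the $k$ entries in turn then gives $K^k\subseteq g[Z]$.

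Suppose that the $j$-th entry of $f(x)$ is to be replaced by $f_i(x')$. For each $r$, choose $d\in\Delta_r$ with $x'\in M_i^d$. By (C2), there is $z_r\in N_j^d$ such that $(x,z_r)\in Q_{hh}^{y_r}$ for all $h\ne j$. By (C1), also $(x',z_r)\in Q_{ij}^{y_r}$.

Let $z$ be the limit of a convergent subsequence of the $z_r$. By closedness, $(x,z)\in Q_{hh}^{y^*}$ for all $h\ne j$, and $(x',z)\in Q_{ij}^{y^*}$. By Lemma 13, $g(z)$ is the required tuple. ⊠

**Lemma 15.** *The sentence $\theta$ has a compact model.*

*Proof.* By Lemmas 13 and 14, Lemma 7 applies to the slice $y^*$. By Lemma 12(3), the structure on $K$ defined by (5) satisfies $\theta$. If $R$ is marked, then $R^K$ is a continuous image of the compact set of worlds in the slice $y^*$ that satisfy $\widehat R$. Hence $R^K$ is closed. ⊠

We can now complete the proof of Theorem 3. Given a $\Sigma^2_1$ sentence $\sigma$, compute $\theta$ by Lemma 6.

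If $\sigma$ is true, then $\theta$ has a Cantor model, so $\mathsf A_a\mathsf A_b\Gamma_\theta$ is satisfiable by Lemma 8. Conversely, suppose that this formula is satisfiable. By Lemma 2, some valuation makes $\Gamma_\theta$ true everywhere. Then $\theta$ has a compact model by Lemma 15, and $\sigma$ is true by Lemma 6. Therefore
$$\neg\mathsf A_a\mathsf A_b\Gamma_\theta\text{ is valid}\iff\sigma\text{ is false}.\tag{6}$$
Substituting numerals into a $\Sigma^2_1$ formula and applying (6) reduces any $\Pi^2_1$ set to validity. This proves Theorem 3.

**Corollary 1.** *One can construct a formula of $\Phi$ that, provably in ZFC, is valid iff the continuum hypothesis fails. If ZFC is consistent, then it does not decide whether this formula is valid.*

*Proof.* A linear order in which every element has countably many predecessors has size at most $\aleph_1$, and $\omega_1$ is such an order. So the continuum hypothesis holds iff the subsets of $\mathbb N$ admit such an order.

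Pairs and sequences of sets can be coded by single sets, so this is a $\Sigma^2_1$ sentence. Apply (6), whose proof takes place in ZFC. The second claim follows from the theorems of Gödel and Cohen. ⊠

## 9 Conclusion

The axioms of Naumov and Tao describe exactly what one agent can know in the Grand Hotel. For two agents with infinite private and shared wings, and a modality for their joint attainable knowledge, no effective system does so. Validity is $\Pi^1_1$-complete without omniscience and $\Pi^2_1$-complete with it. The same lower bounds hold for three agents with pairwise disjoint wings if modalities for groups are allowed, since Alice and Bob can be viewed as two overlapping pairs of such agents.

Both proofs use the shared wing to compare nearby slices. We do not know whether the logic of two agents with disjoint wings is decidable. We also leave open the complexity of the language with the four individual modalities but without $\mathsf A_{ab}$.

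## References

[1] A. Baltag & J. van Benthem (2025): *Knowability as continuity: a topological account of informational dependence.* Logics 3.

[2] A. Baltag, M. Gattinger & D. Gomes (2025): *Virtual group knowledge and group belief in topological evidence models (extended version).* arXiv:2509.00184.

[3] J. van Benthem, G. Bezhanishvili, B. ten Cate & D. Sarenac (2006): *Multimodal logics of products of topologies.* Studia Logica 84.

[4] G. Bezhanishvili, N. Bezhanishvili, J. Lucero-Bryan & J. van Mill (2018): *A new proof of the McKinsey–Tarski theorem.* Studia Logica 106.

[5] M. K. Fort, Jr. (1951): *Points of continuity of semi-continuous functions.* Publicationes Mathematicae Debrecen 2.

[6] D. Gabbay, A. Kurucz, F. Wolter & M. Zakharyaschev (2003): *Many-Dimensional Modal Logics: Theory and Applications.* Elsevier.

[7] D. Gabelaia, A. Kurucz, F. Wolter & M. Zakharyaschev (2005): *Products of 'transitive' modal logics.* Journal of Symbolic Logic 70.

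[8] D. Harel (1985): *Recurring dominoes: making the highly undecidable highly understandable.* Annals of Discrete Mathematics 24.

[9] R. Kontchakov, A. Kurucz & M. Zakharyaschev (2005): *Undecidability of first-order intuitionistic and modal logics with two variables.* Bulletin of Symbolic Logic 11.

[10] M. Marx (1999): *Complexity of products of modal logics.* Journal of Logic and Computation 9.

[11] J. C. C. McKinsey & A. Tarski (1944): *The algebra of topology.* Annals of Mathematics 45.

[12] P. Naumov & J. Tao (2021): *Attainable knowledge and omniscience.* In: Proceedings of TARK 2021. arXiv:1705.10760.

[13] S. Shelah (1975): *The monadic theory of order.* Annals of Mathematics 102.

[14] S. K. Thomason (1975): *Reduction of second-order logic to modal logic.* Zeitschrift für mathematische Logik und Grundlagen der Mathematik 21.
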